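# Bandits with Multiple Plays and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits in which the player holds $m$ out of $K$ arms in each round, observes their losses, and pays $\lambda$ for every arm it replaces. The best known regret bound over $T$ rounds is $\tilde O((\lambda K)^{1/3}(mT)^{2/3})$, and the correct dependence on $m$ has been open. We show that for all $m\le K/2$, $\lambda\ge0$ and $T\ge1$ the minimax regret is, up to logarithmic factors,
$$\min\Big\{mT,\ \sqrt{(1+\lambda)mKT}+(\lambda K)^{1/3}T^{2/3}\Big\}.$$
Thus the $T^{2/3}$ term does not depend on $m$, and the rate falls below a lower bound previously stated for this problem. Our algorithm is efficient and gives each arm a mini-batch whose length adapts to its sampling probability. When only the total loss of the held arms is observed, we show that the dependence is instead $m^{4/3}$.

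## 1 Introduction

The adversarial multi-armed bandit is a basic model of sequential decisions under partial information [Auer et al., 2002]. In its *multiple-play* version, the player holds $m$ out of $K$ arms in each of $T$ rounds and suffers the sum of their losses. Its *regret* is the amount by which its total cost exceeds that of the best fixed set of $m$ arms. Under *semi-bandit feedback* the player sees the loss of each arm it holds. Under *aggregate feedback* it sees only their sum.

Replacing an arm is often expensive. A monitoring system with $m$ receivers loses reception whenever it retunes one of them [Le et al., 2014]. A server with room for $m$ prediction models must download a model before trying it. In both cases the cost is proportional to the number of arms replaced.

Each of the two features is well understood alone. Without switching costs, the minimax semi-bandit regret is of order $\sqrt{mKT}$ [Audibert et al., 2014, Lattimore et al., 2018]. With one play and unit switching costs, it is $\tilde\Theta(K^{1/3}T^{2/3})$ [Arora et al., 2012, Dekel et al., 2014], and Gan [2026] recently determined the logarithmic factor.

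The closest work that combines them is that of Dong and Tan [2024]. For a cost $\lambda$ per replacement, their bounds have the form $m^{\alpha}(\lambda K)^{1/3}T^{2/3}$ for long horizons, up to logarithms. They leave a gap in $\alpha$ under both kinds of feedback.

| Feedback | Stated lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Semi-bandit | $\alpha\ge1/3$ | $\alpha\le2/3$ | $\alpha=0$ |
| Aggregate | $\alpha\ge2/3$ | $\alpha\le4/3$ | $\alpha=4/3$ |

We settle both cases. Our main result is an algorithm that removes $m$ from the $T^{2/3}$ term under semi-bandit feedback. It follows that the stated semi-bandit lower bound cannot hold in general when every set of $m$ arms may be played (see Appendix B). We also prove lower bounds that match our algorithm for all values of the parameters, and that match the known upper bound for aggregate feedback, up to logarithmic factors.

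Our starting point is the adaptive mini-batch of Arora, Marinov and Mohri [2019]. In their algorithm for feedback graphs, the length of a mini-batch is proportional to the probability of an informative action, so that it cancels the importance weight. They also observed that seeing two losses *in the same round* defeats the usual lower bound for switching costs. With multiple plays, a set containing two arms is an informative action for their difference, and we build our mini-batches around such sets. To pay for the variance of the resulting estimates, we use a recent principle of Cesa-Bianchi et al. [2026] and Gan [2026]: reacting to observed losses within a block produces a compensating gain.

Section 2 defines the game. Section 3 presents the algorithm and Section 4 the lower bounds. Appendix A discusses further related work.

## 2 Problem Setup and Notation

Fix integers $1\le m\le K/2$ and $T\ge1$, and a real $\lambda\ge0$, all known to the player. An oblivious adversary chooses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the player chooses $S_t\subseteq[K]$ with $|S_t|=m$. Write $\ell_t(S)=\sum_{i\in S}\ell_t(i)$, and let $M=\sum_{t=2}^T|S_t\setminus S_{t-1}|$ be the number of switches. The regret is
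$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(S_t)+\lambda M\Big]-\min_{|S|=m}\sum_{t=1}^T\ell_t(S).$$
Holding a fixed set gives $R_T\le mT$. Feedback is semi-bandit unless stated otherwise. The letters $c,C$ denote positive universal constants, and $\kappa=\log(eK)$.

The possible marginals of a random set of $m$ arms form the polytope $\mathcal X=\{x\in[0,1]^K:\sum_ix_i=m\}$. For $x\in\mathcal X$ define
$$v_i(x)=\min\{x_i,1-x_i\},\qquad s(x)=\sum_iv_i(x).$$
We call $s(x)$ the *spread* of $x$, and omit the argument when it is clear.

We use systematic sampling [Madow, 1949]. Given $u\in\mathbb R_+^K$ with an integer sum, place consecutive half-open intervals of lengths $u_1,\dots,u_K$ on the line. Let $y_i(u,\phi)$ be the number of points of $\phi+\mathbb Z$ in the $i$-th interval. Over any range of consecutive indices, $\sum y_i$ is the floor or the ceiling of $\sum u_i$. If $\phi$ is uniform modulo one, then $\mathbb Ey_i=u_i$. In particular, for $x\in\mathcal X$ the set $S(x,\phi)=\{i:y_i(x,\phi)=1\}$ has size $m$ and marginals $x$.

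Within a block of $\tau$ rounds, we number the rounds $1,\dots,\tau$ and write $L=\sum_{t=1}^\tau\ell_t$. An *arc* is a set of rounds that are consecutive modulo $\tau$. Its rounds are always played in chronological order. The switches of a block include those made to enter its first round.

## 3 An Algorithm with a Mini-batch for Each Arm

The algorithm keeps marginals $x\in\mathcal X$ and updates them between blocks. It plays each block with one of two routines, chosen according to $s(x)$. The proofs for this section are in Appendix C.

### 3.1 Algorithm for Small Spread

The first routine holds each arm $i$ for one mini-batch of about $x_i\tau$ rounds.

> **Algorithm 1: Sweep$(x,\tau)$**
>
> 1. Draw $\phi$ uniformly from $[0,1)$.
> 2. In round $t=1,\dots,\tau$, hold $S_t=S(x,\phi+t/\tau)$.
> 3. Return $\hat L_i=x_i^{-1}\sum_{t:\,i\in S_t}\ell_t(i)$ for each arm $i$.

**Lemma 3.1.** *Let $x\in\mathcal X\cap(0,1)^K$. Algorithm 1 has expected loss $\langle x,L\rangle$ and makes at most $2K$ switches. Its output satisfies $\mathbb E\hat L=L$, $0\le\hat L_i\le\tau/x_i$, and*
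$$\mathbb E\sum_iv_i\hat L_i^2\le s\tau^2+K\tau .$$

Suppose that we fed these estimates to an entropy-regularized learner with temperature (inverse learning rate) $\theta$. The main terms of the regret bound would be
$$m\kappa\theta+\frac{s\tau T}{\theta}+\frac{\lambda KT}{\tau}.\tag{1}$$
Since $s$ can be as large as $m$, this only recovers the known factor $m^{2/3}$. Section 3.2 removes $m$ from the second term, and Section 3.3 removes it from the first.

### 3.2 Algorithm for Large Spread

When the spread is large, the player is undecided about several slots. It can then afford to hold an arm together with a random *reference* arm and record only the difference of their losses. Fluctuations common to all arms cancel. A persistent difference still makes the estimate large, but it can also be exploited by moving a slot to the arm that is doing better.

The second routine therefore has a mode that measures differences and a mode that bets on them. A third mode corrects the marginals.

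> **Algorithm 2: Compare$(x,\tau)$**
>
> **Require:** $s(x)\ge3$, and $v_i(x)\ge12/\tau$ for all $i$.
>
> 1. *Mini-batches.* Set $n=\lfloor s/3\rfloor$ and $w_i=\lfloor v_i\tau/12\rfloor$. Divide the arms into $n$ *lanes*, with $\sum w_i\le\tau$ in each lane. Give arm $i$ an arc $I_i$ of length $w_i$, so that arcs in the same lane are disjoint. Rotate all arcs by one uniformly random shift modulo $\tau$.
> 2. *Base set.* List the arms with $x_i\le1/2$ first, and draw $y=y(2x,\phi)$ with $\phi$ uniform. Put the *pool* $P=\{i:y_i=1\}$ in a uniformly random order. Let $S$ consist of the arms with $y_i=2$ and the first half of $P$.
> 3. *Helpers.* For lane $k$, let the reference $r_k$, the spare $d_k$ and the reserve $o_k$ be the arms at positions $k$, $n+k$ and $|P|+1-k$ of $P$. These $3n$ arms are *helpers*. All other arms are *subjects*.
> 4. Choose one mode independently.
>    - **Measure** (probability $1/4$). Hold $S$, except that a subject $i\notin S$ of lane $k$ replaces $d_k$ during $I_i$. For every subject $i$, with $k$ its lane, set
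>    $$Z_i=\sum_{t\in I_i}\big(\ell_t(i)-\ell_t(r_k)\big),\qquad \hat L_i=\frac{4\omega_i\tau}{w_i}Z_i .$$
>    Here $\omega_i=1$ if $i\notin P$, and $\omega_i=(|P|-1)/(|P|-3n)$ if $i\in P$.
>    - **Bet** (probability $1/4$). The *rival* $j$ of a subject $i$ of lane $k$ is $r_k$ if $i\notin S$, and $o_k$ if $i\in S$. Hold $S$, except that during $I_i$ the one slot occupied by $\{i,j\}$ is filled as follows. Draw $u$ uniformly from $I_i$. Up to and including round $u$, hold one of $i,j$, chosen by a fair coin. Set $\xi=\ell_u(i)$ if it is $i$, and $\xi=-\ell_u(j)$ otherwise. For the rest of $I_i$, hold $i$ with probability $(1-\xi)/2$ and $j$ otherwise, using a single draw.
>    - **Rebalance** (probability $1/2$). Hold $S(2x-z,\phi')$ throughout, with a fresh uniform $\phi'$ and with $z$ defined below.
> 5. Return $\hat L$, with all unassigned coordinates equal to zero.

The vector $z$ gives the marginals of the *neutral experiment*, in which Measure and Bet each have probability $1/2$ and every $\xi$ is replaced by zero. It does not depend on the losses. Because of the random shift, it is the same in every round.

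**Lemma 3.2.** *Algorithm 2 is well defined and makes at most $4K$ switches. Its output satisfies $|\hat L_i|\le8\tau$, and $\mathbb E\hat L-L$ is a multiple of the all-ones vector. Moreover,*
$$\mathbb E\Big[\sum_{t=1}^\tau\ell_t(S_t)+\frac1{2^{14}\tau}\sum_iv_i\hat L_i^2\Big]\le\langle x,L\rangle+K .$$

The mini-batch lengths are what make this inequality possible. Up to constants, arm $i$ contributes $v_i(\tau Z_i/w_i)^2/\theta$ to the regret of the learner, while its bet gains $Z_i^2/w_i$. With $w_i$ proportional to $v_i\tau$, the ratio is of order $\tau/\theta$ for every arm, however rarely that arm is sampled. A temperature of order $\tau$ then lets the bets pay for all the estimates.

### 3.3 Combining the Two Algorithms

Compare works at a low temperature. Sweep needs a high one, and using it everywhere would incur the first term of (1). However, Sweep is only needed when the spread is small, and the entropy is then $O(\kappa)$ rather than $O(m\kappa)$. We therefore raise the temperature only until the entropy reaches $6\kappa$.

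Let $H(x)=-\sum_i[x_i\log x_i+(1-x_i)\log(1-x_i)]$. Given $0<b\le B$, define for $G\in\mathbb R^K$
$$\Phi_\theta(G)=\min_{x\in\mathcal X}\{\langle G,x\rangle-\theta H(x)\},\qquad \Psi(G)=\max_{b\le\theta\le B}\{\Phi_\theta(G)+6\kappa\theta\}.$$
Let $\theta(G)$ attain the maximum, and let $x(G)$ attain the minimum at $\theta=\theta(G)$. The minimizer has the form $x_i=1/(1+e^{(G_i-\mu)/\theta})$ for a scalar $\mu$. Both quantities can thus be found by nested one-dimensional searches.

**Lemma 3.3.** *(a) If $s(x(G))<6$, then $\theta(G)=B$.*

*(b) Let $G^1=0$, $G^{j+1}=G^j+\hat L^j$, $x^j=x(G^j)$ and $\theta_j=\theta(G^j)$. Suppose that $\hat L^j_i\ge-\theta_j$ whenever $x_i^j\le1/2$, and that $\hat L^j_i\le\theta_j$ whenever $x_i^j>1/2$. Then, for every $x^*\in\mathcal X$,*
$$\sum_j\langle x^j-x^*,\hat L^j\rangle\le m\kappa b+6\kappa B+\sum_j\frac1{\theta_j}\sum_iv_i(x^j)(\hat L_i^j)^2 .$$

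The factor $m$ now multiplies only the low temperature $b$. We state the full algorithm for $\lambda\le1$ and $mT\ge K\kappa$. The remaining cases are trivial or reduce to this one by grouping rounds.

> **Algorithm 3: Multiple plays with switching costs**
>
> **Parameters:**
> $$\tau_1=\Big\lceil24\sqrt{KT/(m\kappa)}\Big\rceil,\qquad \tau_2=\min\Big\{\tau_1,\ 1+\big\lfloor(\lambda K)^{2/3}(T/\kappa)^{1/3}\big\rfloor\Big\},$$
> $$\gamma=\frac{12K}{m\tau_1},\qquad b=2^{15}\tau_1,\qquad B=b+\sqrt{T(\tau_2+K)/\kappa}.$$
> Set $G=0$, and treat all losses after round $T$ as zero. While rounds remain:
>
> 1. Compute $x=x(G)$.
> 2. If $s(x)\ge6$, run Compare$(\tilde x,\tau_1)$ with $\tilde x=(1-\gamma)x+\gamma\frac mK\mathbf 1$. Otherwise run Sweep$(x,\tau_2)$.
> 3. Add the returned vector $\hat L$ to $G$.

**Theorem 3.4.** *For all $1\le m\le K/2$, $\lambda\ge0$ and $T\ge1$, there is an efficient algorithm such that, on every loss sequence,*
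$$R_T\le C\min\Big\{mT,\ \sqrt{(1+\lambda)mKT\log K}+(\lambda K\log K)^{1/3}T^{2/3}\Big\}.$$

For $\lambda=1$ and $T\le m^3K$, the bound is $\tilde O(\sqrt{mKT})$, which is the rate without switching costs. For $T\ge m^3K$ it is $\tilde O(K^{1/3}T^{2/3})$, which is the rate for a single play.

## 4 Lower Bound

Our constructions use the multi-scale random walk of Dekel et al. [2014]. When this walk is added to the losses of several arms, watching one of them reveals little about a small constant advantage. The proofs are in Appendix D.

### 4.1 Lower Bound for Semi-bandit Feedback

The square-root term comes from hiding about $m$ good arms in independent noise. For the other term, we give $m-1$ arms zero loss and put the walk on the rest. The player can compare two of the remaining arms directly, but only by giving up a zero-loss arm. Putting a price on simultaneous observations in this way follows Arora et al. [2019]. As in Cesa-Bianchi et al. [2026], we also make the differences noisy, so that one comparison carries little information.

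**Theorem 4.1.** *For all $1\le m\le K/2$, $\lambda\ge0$ and $T\ge1$, every algorithm has a loss sequence on which*
$$R_T\ge c\min\Big\{mT,\ \sqrt{(1+\lambda)mKT}+(\lambda K)^{1/3}\Big(\frac T{\log(2T)}\Big)^{2/3}\Big\}.$$

### 4.2 Lower Bound for Aggregate Feedback

With aggregate feedback, simultaneous comparisons are unavailable. Moreover, noise shared by all arms is multiplied by $m$ in the observation, an effect that Cohen et al. [2017] used in the game without switching costs. We combine this effect with the walk and count information one arm at a time.

**Theorem 4.2.** *Under aggregate feedback, for all $1\le m\le K/2$, $\lambda\ge0$ and $T\ge1$, every algorithm has a loss sequence on which*
$$R_T\ge\frac{c}{\log^{3/2}(2T)}\min\big\{mT,\ m^{4/3}(\lambda K)^{1/3}T^{2/3}\big\}.$$

This matches, up to logarithms, the bound $\tilde O(m^{4/3}(\lambda K)^{1/3}T^{2/3})$ that Dong and Tan [2024] prove for long horizons.

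## 5 Conclusion

We determined the minimax regret of multiple-play semi-bandits with switching costs up to logarithmic factors. For long horizons, holding $m$ arms is essentially no harder than holding one, whereas aggregate feedback raises the regret by a factor of $m^{4/3}$. We have not determined the logarithmic factors, and for $m=1$ the upper bound of Gan [2026] is sharper than ours. The optimal rates for $m>K/2$ and for general matroids also remain to be found.

## A Related Work

Agrawal et al. [1990] study multiple plays with switching costs for stochastic losses. Uchiya et al. [2010] and Kale et al. [2010] obtain $\tilde O(\sqrt{mKT})$ regret for adversarial losses without switching costs. Koren et al. [2017] treat a single play with metric movement costs. Shi et al. [2022] obtain $O(\sqrt T)$ regret when the player holds at least two arms but suffers the loss of only one of them. In our game it suffers all their losses, and Theorem 4.1 rules out that rate for fixed $\lambda>0$.

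Our Bet mode is closest to the detours of Gan [2026], in which the loss seen in one random round decides whether to leave the current arm. The steering mechanism of Cesa-Bianchi et al. [2026] serves the same purpose on tournament feedback graphs. Both papers consider one play per round. Regularizers with curvature near both $x_i=0$ and $x_i=1$ were used for semi-bandits by Zimmert et al. [2019]. The components introduced here are the parallel comparison schedule of Algorithm 2 and the temperature rule of Lemma 3.3.

## B Lower Bound of Dong and Tan [2024]

Dong and Tan state a lower bound of $\tilde\Omega((\lambda Km)^{1/3}T^{2/3})$ for semi-bandit feedback. Take $\lambda=1$, $K=3m$ and $T=m^4$. That expression is $\tilde\Omega(m^{10/3})$, while Theorem 3.4 gives regret $O(m^3\sqrt{\log m})$. Hence it is not a valid lower bound for the family of all sets of $m$ arms.

Restricted families behave differently. If the arms form $m$ equal groups and the player must hold one arm from each, then independent copies of the construction of Dekel et al. [2014] force regret $\tilde\Omega(m^{2/3}K^{1/3}T^{2/3})$ for $\lambda=1$ and large $T$. That construction does not transfer to our game. Independent walks create persistent differences between the groups, and a player who may move slots between groups profits from them.

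## C Proofs from Section 3

### C.1 Proof of Lemma 3.1

For each $t$, the phase $\phi+t/\tau$ is uniform modulo one. Thus $\mathbb P(i\in S_t)=x_i$, which gives the expected loss and $\mathbb E\hat L=L$.

Arm $i$ is held exactly when the phase lies in a fixed interval of length $x_i$ modulo one. The rounds in which it is held therefore form an arc, of some length $n_i\le x_i\tau+1$ with $\mathbb En_i=x_i\tau$. Each arm enters at most once after the first round, so there are at most $m+K\le2K$ switches. Finally, $0\le\hat L_i\le n_i/x_i$, and so
$$\mathbb E\hat L_i^2\le\frac{(x_i\tau+1)x_i\tau}{x_i^2}=\tau^2+\frac\tau{x_i}.$$
Multiply by $v_i$, use $v_i\le x_i$ in the second term, and sum. ∎

### C.2 Proof of Lemma 3.2

**The lanes exist.** We have $n\ge1$ and $s<3(n+1)\le6n$. Since $v_i\tau\ge12$,
$$v_i\tau/24\le w_i\le v_i\tau/12.\tag{2}$$
Hence $\sum_iw_i\le n\tau/2$ and $w_i\le\tau/2$. Assigning each arm in turn to the least loaded lane keeps every load at most $\tau$.

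**The pool is large.** If $x_i\le1/2$ then $y_i\in\{0,1\}$, and otherwise $y_i\in\{1,2\}$. In both cases $\mathbb P(i\in P)=2v_i$. Arms of each kind are listed consecutively, so
$$|P|=\sum_{x_i\le1/2}y_i+\sum_{x_i>1/2}(2-y_i)>2s-2\ge6n-2 .$$
Also $|P|$ is even, because $\sum_iy_i=2m$. Therefore $|P|\ge6n$. It follows that the helpers are distinct, that $r_k,d_k\in S$ and $o_k\notin S$, and that $\omega_i\le2$. The base set has size $m$, and $\mathbb P(i\in S)=\mathbb Ey_i/2=x_i$.

**The three modes are feasible.** In any round of Measure or Bet, each lane makes at most one exchange relative to $S$. The exchange involves one of its subjects and one of its helpers, so different lanes use different arms. Exactly $m$ arms are thus held. In Measure only spares are removed, so a subject and its reference are both observed throughout its arc.

In a fixed round of the neutral experiment, the membership of arm $i$ can differ from its membership in $S$ in two ways. The round may lie in $I_i$. Or $i$ may be one of the at most $2n$ helpers that the chosen mode moves. Hence
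$$|z_i-x_i|\le\frac{w_i}\tau+2v_i\cdot\frac{2n}{6n}\le v_i .$$
Since $\sum_iz_i=m$, this shows that $2x-z\in\mathcal X$. The vector $z$ is computable in polynomial time. Indeed, $y$ takes at most $K+1$ values, and given $y$ and the shift, the probability of holding an arm depends on the positions of at most two arms in $P$.

**Switches.** Entering the block takes at most $m$ switches. After that, the exchange belonging to subject $i$ is turned on or off at most three times: at the two ends of $I_i$, and after round $u$. The total is at most $m+3K\le4K$.

**Mean of the estimate.** The bound $|\hat L_i|\le8\tau$ follows from $|Z_i|\le w_i$. Condition on $y$, and let $\bar L$ be the average of $L$ over $P$. Each round lies in $I_i$ with probability $w_i/\tau$, independently of the order of $P$. Averaging over the shift and the mode, for an arm $i$ of lane $k$,
$$\mathbb E[\hat L_i\mid y]=\omega_i\,\mathbb E\big[\mathbf 1\{i\text{ is a subject}\}(L_i-L_{r_k})\mid y\big].$$
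If $i\notin P$, then $i$ is a subject and $r_k$ is uniform on $P$, so this equals $L_i-\bar L$. If $i\in P$, then $i$ is a subject with probability $(|P|-3n)/|P|$, and in that case $r_k$ is uniform on $P\setminus\{i\}$. The expression becomes
$$\omega_i\cdot\frac{|P|-3n}{|P|}\cdot\frac{|P|}{|P|-1}(L_i-\bar L)=L_i-\bar L .$$
Thus $\mathbb E\hat L=L-(\mathbb E\bar L)\mathbf 1$.

**Second moment.** Regard $Z_i$ as defined by its formula in every mode, and put
$$V=\sum_i\frac1{w_i}\mathbb E\big[\mathbf 1\{i\text{ is a subject}\}Z_i^2\big].$$
Measure has probability $1/4$. Using $\omega_i\le2$ and (2),
$$\mathbb E\sum_iv_i\hat L_i^2\le16\sum_i\frac{v_i\tau^2}{w_i^2}\mathbb E\big[\mathbf 1\{i\text{ is a subject}\}Z_i^2\big]\le384\,\tau V.\tag{3}$$

**Gain from betting.** Condition on Steps 1–3 and on the Bet mode. Fix a subject $i$ with rival $j$, and let $h_t=\ell_t(i)-\ell_t(j)$. Then $\mathbb E[\xi\mid u]=h_u/2$. Given $u$, arm $i$ is therefore held with probability $1/2-h_u/4$ in each later round of $I_i$. Relative to the neutral experiment, the expected loss of this slot changes by
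$$-\frac1{4w_i}\sum_{\substack{u,t\in I_i\\u<t}}h_uh_t=-\frac{(\sum_{t\in I_i}h_t)^2-\sum_{t\in I_i}h_t^2}{8w_i}\le\frac18-\frac{(\sum_{t\in I_i}h_t)^2}{8w_i}.$$

Now condition only on the shift, on $y$, and on the position of $i$ if $i\in P$. These determine whether $i$ is a subject and whether $i\in S$. If it is a subject, then $r_k$ and $o_k$ are each uniform on $P\setminus\{i\}$. So $\sum_{t\in I_i}h_t$ has the same conditional law as $Z_i$. Summing over $i$, the bets change the expected loss of the Bet mode by at most $(K-V)/8$.

Averaging over the three modes gives
$$\mathbb E\sum_t\ell_t(S_t)\le\tfrac12\langle z,L\rangle+\tfrac12\langle2x-z,L\rangle+\frac{K-V}{32}=\langle x,L\rangle+\frac{K-V}{32}.$$
Since $384/2^{14}\le1/32$, combining this with (3) proves the lemma. ∎

### C.3 Proof of Lemma 3.3

The binary entropy of $p$ is symmetric about $1/2$ and is at most $p\log(e/p)$. Jensen's inequality therefore gives, for $x\in\mathcal X$,
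$$H(x)\le m\log(eK/m)\le m\kappa,\qquad H(x)\le s\log(eK/s)\le s\log K+1 .$$

(a) The minimizer defining $\Phi_\theta(G)$ is unique. By the envelope theorem, the derivative of $\Phi_\theta(G)+6\kappa\theta$ at $\theta(G)$ is $6\kappa-H(x(G))$. If $s(x(G))<6$, this is positive, so the maximum is attained at the right endpoint $B$.

(b) Fix a step and drop its index. The point $x$ lies in $(0,1)^K$, and $G-\theta\nabla H(x)$ is a multiple of $\mathbf 1$. Consequently, for every $x'\in\mathcal X$,
$$\langle G,x'\rangle-\theta H(x')=\Phi_\theta(G)+\theta\sum_i\mathrm{kl}(x_i',x_i),$$
where $\mathrm{kl}$ is the binary relative entropy. Add $\langle\hat L,x'\rangle$ to both sides, and minimize the right side over the larger set $[0,1]^K$. This gives
$$\Phi_\theta(G+\hat L)\ge\Phi_\theta(G)+\langle x,\hat L\rangle-\theta\sum_if(x_i,\hat L_i/\theta),$$
where $f(p,a)=\log(1-p+pe^{-a})+pa$.

For $a\ge-1$ we have $f(p,a)\le p(e^{-a}-1+a)\le pa^2$. Since $f(p,a)=f(1-p,-a)$, we also have $f(p,a)\le(1-p)a^2$ for $a\le1$. The hypotheses thus imply $f(x_i,\hat L_i/\theta)\le v_i\hat L_i^2/\theta^2$.

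The current $\theta$ is optimal in $\Psi(G)$ and feasible in $\Psi(G+\hat L)$. Hence
$$\Psi(G+\hat L)\ge\Psi(G)+\langle x,\hat L\rangle-\frac1\theta\sum_iv_i\hat L_i^2 .$$
Sum over the steps, and use $\Psi(0)\ge-m\kappa b$ and $\Psi(G)\le\langle G,x^*\rangle+6\kappa B$. ∎

### C.4 Proof of Theorem 3.4

**The case $\lambda\le1$.** If $mT<K\kappa$, then $mT\le\sqrt{mKT\kappa}$, and holding a fixed set suffices. Otherwise run Algorithm 3. In this regime
$$24K/m\le\tau_1\le25\sqrt{KT/(m\kappa)}\le25T .$$
So $\gamma\le1/2$, and the blocks contain at most $26T$ rounds in total. By concavity of $v_i$ and $m/K\le1/2$,
$$v_i(\tilde x)\ge\tfrac12v_i(x)+12/\tau_1.\tag{4}$$
Every call to Compare therefore meets its requirements.

The hypotheses of Lemma 3.3(b) hold as well. Compare returns $|\hat L_i|\le8\tau_1\le b$. Sweep returns $\hat L_i\ge0$, with $\hat L_i\le2\tau_2\le b$ when $x_i>1/2$.

Condition on the history before a block. This fixes its start, its length, $x$, $\theta$ and $L$. Define the *excess* of the block as its expected loss and switching cost, plus $\theta^{-1}\mathbb E\sum_iv_i(x)\hat L_i^2$, minus $\langle x,L\rangle$.

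- In a Compare block, $v_i(x)/\theta\le v_i(\tilde x)/(2^{14}\tau_1)$ by (4). Also $\langle\tilde x-x,L\rangle\le\gamma m\tau_1=12K$. By Lemma 3.2, the excess is at most $12K+K+4K=17K$.
- In a Sweep block, $\theta=B$ by Lemma 3.3(a). By Lemma 3.1, the excess is at most $2\lambda K+(6\tau_2^2+K\tau_2)/B$.

Let $x^*$ be the indicator vector of a best fixed set. Since $\langle x-x^*,\mathbf 1\rangle=0$, both routines satisfy $\mathbb E\langle x-x^*,\hat L\rangle=\langle x-x^*,L\rangle$. There are at most $T$ blocks, and whether a block is started depends only on the past. The tower rule and Lemma 3.3(b) therefore give
$$R_T\le m\kappa b+6\kappa B+26T\Big(\frac{17K}{\tau_1}+\frac{2\lambda K}{\tau_2}+\frac{6\tau_2+K}B\Big).$$

Write $A_1=\sqrt{mKT\kappa}$ and $A_2=(\lambda K\kappa)^{1/3}T^{2/3}$. The choice of $\tau_1$ gives $m\kappa b+KT/\tau_1\le CA_1$. The choice of $\tau_2$ gives
$$\frac{\lambda KT}{\tau_2}\le\frac{KT}{\tau_1}+A_2,\qquad\sqrt{\kappa T(\tau_2+K)}\le\sqrt2A_1+A_2 .$$
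The two terms containing $B$ total at most $6\kappa b+C\sqrt{\kappa T(\tau_2+K)}$. Hence $R_T\le C(A_1+A_2)$. If this exceeds $mT$, hold a fixed set instead.

**The case $\lambda>1$.** If $\lambda K\ge mT$, a fixed set suffices. Otherwise $\Delta=\lceil\lambda\rceil\le2\lambda\le T$. Group the rounds into $T'=\lceil T/\Delta\rceil\le2T/\Delta$ groups of length $\Delta$, padding with zero losses. Run the algorithm for unit costs on the average losses of the groups, holding each chosen set for a whole group. The regret is at most
$$C\Delta\big(\sqrt{mKT'\kappa}+(K\kappa)^{1/3}T'^{2/3}\big)\le C'\big(\sqrt{\lambda mKT\kappa}+(\lambda K\kappa)^{1/3}T^{2/3}\big).$$
Again use a fixed set when $mT$ is smaller. Since $\kappa\le3\log K$, the theorem follows. ∎

## D Proofs from Section 4

Fix an algorithm, and let $R$ be its worst-case regret. For any randomly drawn oblivious loss sequence, its expected regret against any fixed set is at most $R$. A *transcript* consists of the algorithm's actions and observations.

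### D.1 Two Tools

**The stochastic process.** For a horizon $N$, let $D=\lfloor\log_2N\rfloor+1$. Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\rho(t)}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\sigma^2)$. We use two properties proved by Dekel et al. [2014].

- **Depth:** each $W_t$ with $t\le N$ is a sum of at most $D$ of the variables $\zeta$.
- **Width:** for each $u$, at most $D$ indices $t\le N$ satisfy $\rho(t)<u\le t$.

**Lemma D.1.** *For each $J\subseteq[K]$ with $|J|\le m$, let $\mathbb P_J$ be a law on transcripts. Let $f_i\in[0,1]$ be functions of the transcript with $\sum_if_i=m$. Suppose that*
$$\sum_{i=1}^K\mathrm{KL}(\mathbb P_J\,\|\,\mathbb P_{J\cup\{i\}})\le K/32\qquad\text{whenever }|J|<m.$$
*Then some $J$ satisfies $\mathbb E_J\sum_{i\in J}(1-f_i)\ge m/8$.*

*Proof.* Draw $j_1,\dots,j_m$ independently and uniformly from $[K]$, and let $J$ be the set of their values. Then $\mathbb E|J|\ge m-\binom m2/K\ge3m/4$.

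Fix $a\in[m]$, and condition on $J'=\{j_{a'}:a'\ne a\}$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_i\mathbb E_{J'\cup\{i\}}f_i\le\frac1K\sum_i\mathbb E_{J'}f_i+\sqrt{\frac1{64}}=\frac mK+\frac18\le\frac58 .$$
Thus $\mathbb E\sum_{i\in J}f_i\le\sum_a\mathbb Ef_{j_a}\le5m/8$. Subtracting from $\mathbb E|J|$ proves the claim. ∎

### D.2 Proof of Theorem 4.1

Let $\Delta=\min\{T,\max\{1,\lfloor\lambda/2\rfloor\}\}$ and $N=\lfloor T/\Delta\rfloor$, so that $\Delta N\ge T/2$. We use losses that equal a fixed vector $\ell^k$ throughout the $k$-th of $N$ epochs of length $\Delta$, and vanish afterwards. Let $A_k$ be the set held in the first round of epoch $k$.

If $\Delta>1$, each switch inside an epoch reduces the loss of that epoch by at most $\Delta\le\lambda/2$. If $\Delta=1$, there are no such switches. In either case,
$$\sum_t\ell_t(S_t)+\lambda M\ge\Delta\sum_{k=1}^N\ell^k(A_k)+\frac\lambda2M.\tag{5}$$

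**The square-root term.** Put $\epsilon=\frac1{16}\min\{1,\sqrt{K/(mN)}\}$. In environment $J$, let the $\ell^k(i)$ be independent Bernoulli variables with means $1/2-\epsilon\mathbf 1\{i\in J\}$. Comparing with a set that contains $J$, inequality (5) gives
$$R\ge\Delta\epsilon\,\mathbb E_J\sum_k|J\setminus A_k|+\frac\lambda2\mathbb E_JM.\tag{6}$$

We may assume that $R\le m\Delta N$, since otherwise $R\ge mT/2$ and the theorem holds. If $\Delta=1$, the player observes $mN$ of the Bernoulli variables. If $\Delta>1$, it observes at most $mN+M$ of them, and (6) gives $\mathbb E_JM\le R/\Delta\le mN$. Since $\mathrm{kl}(1/2,1/2-\epsilon)\le4\epsilon^2$, the chain rule yields
$$\sum_i\mathrm{KL}(\mathbb P_J\|\mathbb P_{J\cup\{i\}})\le8\epsilon^2mN\le K/32 .$$
Apply Lemma D.1 with $f_i=N^{-1}\sum_k\mathbf 1\{i\in A_k\}$. By (6), $R\ge\epsilon m\Delta N/8$. As $\Delta\ge\min\{T,(1+\lambda)/8\}$, we obtain
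$$R\ge c\min\big\{mT,\sqrt{(1+\lambda)mKT}\big\}.\tag{7}$$

**The $T^{2/3}$ term.** If $\lambda=0$ or $\lambda K>T$, then (7) already implies the theorem. Assume that $0<\lambda K\le T$, so that $\Delta\ge\lambda/4$. Use the walk with horizon $N$ and $\sigma^2=1/(512D)$. Set
$$\epsilon=c_0\big(\lambda K/(TD^2)\big)^{1/3},$$
where $c_0\le1/8$ is a small constant. We show that $R\ge\epsilon T/8$, and may assume that $R\le\epsilon T$.

Give zero loss to a fixed set $F$ of $m-1$ arms. Let $U=[K]\setminus F$, so that $|U|\ge\max\{2,K/2\}$. In environment $j\in U$, conditionally on the walk, let the $\ell^k(i)$ for $i\in U$ be independent Bernoulli variables with means
$$\mathrm{clip}\big(1/2+W_k-\epsilon\mathbf 1\{i=j\}\big),$$
where clip is the projection onto $[1/4,3/4]$. In environment $0$, omit the term containing $\epsilon$.

Every $A_k$ meets $U$. Let $a_k$ be the smallest element of $A_k\cap U$, let $a_0$ be a dummy symbol, and put $X=\sum_k(|A_k\cap U|-1)$. In environment $0$, compare with $F$ together with any one arm of $U$. Then (5) gives $R\ge\frac\Delta4\mathbb E_0X+\frac\lambda2\mathbb E_0M$, and hence
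$$\mathbb E_0[X+M]\le16R/\lambda.\tag{8}$$

Right after $A_k$ is chosen, add $Y_k=W_k-\epsilon\mathbf 1\{a_k=j\}$ to the transcript, with $Y_k=W_k$ in environment $0$. The chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ has two kinds of terms.

1. Given the past, $Y_k$ is Gaussian with variance $\sigma^2$ and mean
$$Y_{\rho(k)}+\epsilon\big(\mathbf 1\{a_{\rho(k)}=j\}-\mathbf 1\{a_k=j\}\big),\qquad Y_0=0.$$
Summed over $j$, its contribution is at most $\epsilon^2/\sigma^2$ if $a_k\ne a_{\rho(k)}$, and zero otherwise. The sequence $a_0,\dots,a_N$ changes at most $M+1$ times. By the width property, at most $D(M+1)$ indices contribute.
2. Given $Y_k$ and the past, a newly observed loss $\ell^k(i)$ with $i\in U$ is Bernoulli with mean
$$\mathrm{clip}\big(1/2+Y_k+\epsilon\mathbf 1\{a_k=j\}-\epsilon\mathbf 1\{i=j\}\big).$$
For $i=a_k$ it contributes nothing. For $i\ne a_k$ it contributes only when $j\in\{i,a_k\}$, and then at most $6\epsilon^2$. There are at most $X+M$ observations of the latter kind.

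Combining these terms with (8),
$$\frac1{|U|}\sum_{j\in U}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{C\epsilon^2D^2}K\Big(\frac R\lambda+1\Big)\le Cc_0^3+Cc_0^2\Big(\frac{\lambda D}T\Big)^{2/3}.$$
We have $\lambda D/T\le4D/N\le4$, so the right side is at most $1/32$ for small $c_0$. By Pinsker's inequality, for each $k$ the average of $\mathbb P_j(a_k=j)$ over $j\in U$ is at most $1/2+1/8$. By the depth property and Chebyshev's inequality, $\mathbb P(|W_k|>1/8)\le1/8$.

In environment $j$, the conditional mean loss of $A_k$ is never below that of $F\cup\{j\}$. It is larger by at least $\epsilon$ when $a_k\ne j$ and $|W_k|\le1/8$. Averaging over $j$ and using (5),
$$R\ge\Delta N\epsilon\Big(1-\frac58-\frac18\Big)\ge\frac{\epsilon T}8 .$$
Since $D\le C\log(2T)$, this bound and (7) prove the theorem. ∎

### D.3 Proof of Theorem 4.2

Assume that $\lambda>0$. Use the walk with horizon $T$ and $\sigma=1/(16D)$. For a small constant $c_0\le1/4$, set
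$$\epsilon=c_0D^{-3/2}\min\{1,(\lambda Km/T)^{1/3}\}.$$
It suffices to prove $R\ge3\epsilon mT/32$, so assume that $R\le\epsilon mT$.

For $|J|\le m$, the *unclipped* environment has losses $1/2+W_t-\epsilon\mathbf 1\{i\in J\}$. The *actual* environment projects these losses onto $[0,1]$. By the depth property and the Gaussian tail bound, the two differ with probability at most
$$\mathbb P\big(\max_t|W_t|>1/4\big)\le2Te^{-8D}\le1/64 .$$
In the actual environment, any set of $m$ arms containing $J$ is optimal in every round. Therefore $\lambda\mathbb EM\le R$.

Define a modified algorithm that follows the given one, but freezes its set if the next move would take it beyond $64R/\lambda$ switches, or if it receives an observation outside $[0,m]$. Couple the modified algorithm in the unclipped environment with the original algorithm in the actual one. By Markov's inequality, with probability at least $31/32$ no clipping occurs and the two runs coincide.

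Let $\mathbb P_J$ be the law of the transcript of the modified algorithm in the unclipped environment. Its observation in round $t$ is equivalent to $Y_t=W_t-\epsilon|S_t\cap J|/m$. Put $S_0=\emptyset$ and $Y_0=0$. Given the past, $Y_t$ is Gaussian with variance $\sigma^2$ and mean
$$Y_{\rho(t)}+\frac\epsilon m\big(|S_{\rho(t)}\cap J|-|S_t\cap J|\big).$$
Adding a new arm $i$ to $J$ changes this mean only if $i\in S_t\triangle S_{\rho(t)}$, and then by $\epsilon/m$. The width property gives $\sum_t|S_t\triangle S_{\rho(t)}|\le D(2M+m)$. Hence
$$\sum_i\mathrm{KL}(\mathbb P_J\|\mathbb P_{J\cup\{i\}})\le\frac{\epsilon^2D}{2m^2\sigma^2}\Big(\frac{128R}\lambda+m\Big)\le\big(2^{14}c_0^3+2^7c_0^2\big)K .$$
For small $c_0$ this is at most $K/32$. Lemma D.1, with $f_i=T^{-1}\sum_t\mathbf 1\{i\in S_t\}$, gives a set $J$ for which $\mathbb E_J\sum_t|J\setminus S_t|\ge mT/8$.

When the runs coincide and no clipping occurs, the actual regret against a set containing $J$ is at least $\epsilon\sum_t|J\setminus S_t|$. Otherwise it is nonnegative. Since the sum never exceeds $mT$, we conclude that
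$$R\ge\epsilon mT\Big(\frac18-\frac1{32}\Big)=\frac{3\epsilon mT}{32}.\qquad∎$$
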